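# A Dimension-Counting Proof that the Integrated Reconstruction Error Identifies Principal Eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the theorem of Choi, Ahn, and Cichocki that the unconstrained minimizers of the *integrated reconstruction error* (IRE) are the ordered principal eigenvectors, up to sign. We write the covariance matrix as a nonnegative combination of nested projectors. This splits the IRE into terms, each of which is bounded below by counting dimensions. The diagonal terms must vanish at a minimizer, and this determines the weight vectors. Beyond elementary linear algebra, the proof uses only the eigendecomposition that appears in the statement.

**Keywords:** Dimension counting, linear autoencoder, principal component analysis, reconstruction error, summation by parts.

## 1. Introduction

Principal component analysis (PCA) is often posed as the problem of reconstructing data from a few linear features. Let $X\in\mathbb{R}^{m\times N}$ be a centered data matrix, and write its covariance matrix as

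$$C=XX^\top=\sum_{j=1}^m\lambda_j u_ju_j^\top,\qquad \lambda_1\ge\cdots\ge\lambda_m\ge\lambda_{m+1}:=0, \tag{1}$$

with $u_1,\dots,u_m$ orthonormal. For a weight matrix $W=[w_1\cdots w_n]\in\mathbb{R}^{m\times n}$ with $n\le m$, the error $\|X-WW^\top X\|_F^2$ depends on $W$ only through $WW^\top$. Minimizing it yields the principal subspace (Yang, 1995), but cannot single out the eigenvectors in that subspace.

The integrated reconstruction error (IRE) removes this ambiguity by adding up the errors made with the first $1,2,\dots,n$ columns of $W$. It was introduced in (Choi et al., 2006), following related work on generative models (Ahn and Oh, 2003). The main theorem of Choi et al. identifies its minimizers with the principal eigenvectors. Their proof is an induction on stationarity equations. These are used in the form they take for orthonormal columns, a property quoted from (Yang, 1995).

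Nested errors have also been studied with separate encoder and decoder weights. The analysis of nested dropout (Rippel et al., 2014) starts from the known optima of the linear autoencoder (Bourlard and Kamp, 1988). All critical points of a nested loss were described in (Oftadeh et al., 2020). The arguments in (Ryu et al., 2024; Talukder et al., 2026) apply the low-rank approximation theorem (Eckart and Young, 1936), with its equality case, at every width.

The closest work is (Ryu et al., 2025), whose Theorems 1 and 2 give the simplest earlier proof that we know for the IRE itself. There, a single reconstruction error is minimized by reparameterizing $WW^\top$ through its own spectral decomposition. The equality case is identified, and the result is then applied at every width. The IRE with equal coefficients is also treated in (Schreiber et al., 2026), by showing that an optimal $WW^\top$ is a projector and passing to trace maximization.

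These proofs for the IRE all rest on the solution of the ordinary principal subspace problem, which is where most of their work lies. In this paper we prove the theorem without that preliminary, using two classical devices. The first is summation by parts over nested projectors, familiar from proofs of von Neumann's trace inequality (Grigorieff, 1991). The second is the dimension count behind the Courant–Fischer theorem and Weyl's inequalities (Horn and Johnson, 2013). From (Choi et al., 2006) we keep the column-by-column induction, and the idea of minimizing all terms of a positive sum at once. Our contribution is the combination, in which the only equality case to be analyzed is that of a matrix with zero norm.

## 2. Integrated Reconstruction Error

We recall the error measure of (Choi et al., 2006). No rank, norm, or orthogonality constraint is placed on $W$.

DEFINITION 1 (IRE). *Fix $\alpha_1,\dots,\alpha_n>0$. The $i$th residual matrix and the $i$th partial reconstruction error (PRE) are*

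$$R_i=I-\sum_{j=1}^i w_jw_j^\top,\qquad \mathcal{J}_i=\|R_iX\|_F^2,$$

*and the IRE is*

$$\mathcal{J}_{IRE}(W)=\sum_{i=1}^n\alpha_i\mathcal{J}_i. \tag{2}$$

THEOREM 1 (Main Theorem). *Suppose that*

$$\lambda_1>\cdots>\lambda_n>\lambda_{n+1}. \tag{3}$$

*Then $W$ minimizes $\mathcal{J}_{IRE}$ over $\mathbb{R}^{m\times n}$ if and only if $w_i=\pm u_i$ for $i=1,\dots,n$.*

*Proof.* The complete argument is in Appendix A.

**Remarks:**

- Choi et al. write the conclusion as $W=U_1$, where $U_1=[u_1\cdots u_n]$. This must be read up to the signs of the columns, since (2) is unchanged when $w_i$ is replaced by $-w_i$.

- Choi et al. assume $\lambda_1>\cdots>\lambda_m$, which implies (3) unless $n=m$ and $\lambda_m=0$. Condition (3), also used in (Ryu et al., 2025), allows ties and zeros among $\lambda_{n+1},\dots,\lambda_m$.

- The conclusion is false whenever (3) fails, so no valid case has been left out. To see this, note that the proof of sufficiency does not use (3). If $\lambda_i=\lambda_{i+1}$ for some $i\le n$ with $i<m$, then rotating $u_i$ and $u_{i+1}$ in their plane gives other eigenbases, and hence other minimizers. If $n=m$ and $\lambda_m=0$, then $u_m^\top X=0$, so the last column of $U_1$ can be scaled freely without changing the IRE.

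## 3. Decomposition into Layers

This section describes the idea of the proof and compares it with earlier ones. For $k=1,\dots,m$, define

$$P_k=\sum_{j=1}^k u_ju_j^\top,\qquad \delta_k=\lambda_k-\lambda_{k+1}\ge0. \tag{4}$$

Then $C=\sum_k\delta_kP_k$. We call the projector $P_k$ the $k$th *layer*. It is the covariance of data with unit variance in $k$ directions and none in the others. Since the IRE is linear in $C$, it is a nonnegative combination of the errors

$$e_{ik}=\|R_iP_k\|_F^2 \tag{5}$$

made by the first $i$ weight vectors on the $k$th layer.

Within a layer there are no eigenvalues to compare. Any $i$ vectors miss at least $k-i$ of its directions entirely, and each missed direction costs exactly 1. The lengths of the vectors and the angles between them play no role in this count. This is why $W$ need not first be reduced to an orthonormal matrix.

The eigenvectors attain all these bounds at once, and on the diagonal $k=i$ the bound is zero. A minimizer therefore satisfies $R_iP_i=0$. These equations give the direction, length, and order of its columns together. Table I lists the steps that are avoided in this way.

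*Table I.* Ingredients of proofs for the IRE, including the results on a single PRE that they rely on.

| Proof | Treatment of non-orthonormal $W$ | Source of optimality | Source of uniqueness |
|---|---|---|---|
| Choi et al. (2006) | Yang's theorem on stationary points | Comparison of stationary values | Block stationarity equations |
| Ryu et al. (2025) | Spectral decomposition of $WW^\top$ | Eigenvalue bound on each PRE | Equality case of that bound |
| Schreiber et al. (2026) | Lemma that an optimal $WW^\top$ is a projector | Trace maximization | Description of all trace maximizers |
| Appendix A | Not needed | Dimension count in each layer | A zero norm, $\Vert R_iP_i\Vert_F=0$ |

## 4. Numerical Examples

Two exact computations illustrate the role of the diagonal terms. They are not used in the proof. Take $m=3$, $n=2$, $C=\operatorname{diag}(3,2,1)$, and $\alpha_1=\alpha_2=1$. Every $\delta_k$ equals 1, so the IRE is the sum of the entries of the array $[e_{ik}]$. At $W=[u_1\;u_2]$ we have

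$$[e_{ik}]=\begin{bmatrix}0&1&2\\0&0&1\end{bmatrix},\qquad \mathcal{J}_{IRE}=4.$$

### 4.1. Example 1

Rotate the columns, taking $w_1=u_1\cos\theta+u_2\sin\theta$ and $w_2=-u_1\sin\theta+u_2\cos\theta$. Then

$$[e_{ik}]=\begin{bmatrix}\sin^2\theta&1&2\\0&0&1\end{bmatrix},\qquad \mathcal{J}_{IRE}=4+\sin^2\theta.$$

The second row, whose sum is the ordinary reconstruction error, is unchanged. The rotation is detected by $e_{11}$.

### 4.2. Example 2

Rescale a column, taking $w_1=u_1$ and $w_2=tu_2$. Then

$$[e_{ik}]=\begin{bmatrix}0&1&2\\0&(1-t^2)^2&1+(1-t^2)^2\end{bmatrix},\qquad \mathcal{J}_{IRE}=4+2(1-t^2)^2.$$

An incorrect length is detected by $e_{22}$.

## 5. Conclusions

We have proved the main theorem of (Choi et al., 2006) from one identity and one dimension count, for every spectrum for which its conclusion holds. The proof takes no derivatives, does not factor or orthonormalize $W$, and assumes no optimality theorem for PCA or low-rank approximation. The existence of a minimizer and the orthonormality of its columns both come out of the argument.

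## Appendix A: Proof of Main Theorem

Let $P_k$ and $\delta_k$ be as in (4). Since $\lambda_j=\sum_{k=j}^m\delta_k$, we have $C=\sum_{k=1}^m\delta_kP_k$. As $P_k=P_kP_k^\top$, it follows that

$$\mathcal{J}_{IRE}(W)=\sum_{i=1}^n\alpha_i\operatorname{tr}\left(R_iCR_i^\top\right)=\sum_{i=1}^n\sum_{k=1}^m\alpha_i\delta_k\,\|R_iP_k\|_F^2. \tag{6}$$

The matrix $R_iP_k$ fixes every vector orthogonal to the $i+m-k$ vectors $w_1,\dots,w_i,u_{k+1},\dots,u_m$. So, if $k>i$, it fixes $k-i$ orthonormal vectors. Extend these to an orthonormal basis $v_1,\dots,v_m$ of $\mathbb{R}^m$. Since $\|A\|_F^2=\sum_l\|Av_l\|^2$ for any $m\times m$ matrix $A$, we obtain, for every $W$,

$$\|R_iP_k\|_F^2\ge\max(k-i,\,0), \tag{7}$$

the case $k\le i$ being trivial.

*Sufficiency.* If $w_j=\pm u_j$ for all $j\le n$, then

$$R_iP_k=(I-P_i)P_k=\sum_{i<j\le k}u_ju_j^\top,$$

so equality holds in (7) for all $i$ and $k$. The coefficients in (6) are nonnegative, hence $W$ is a minimizer.

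*Necessity.* Since the bounds (7) can all be attained together, any minimizer attains each one whose coefficient $\alpha_i\delta_k$ is positive. By (3), this includes $k=i$ for every $i\le n$. Thus $R_iP_i=0$. Applying this matrix to $u_i$ gives

$$u_i=\sum_{j=1}^i\left(w_j^\top u_i\right)w_j,\qquad i=1,\dots,n. \tag{8}$$

Assume inductively that $w_j=\pm u_j$ for all $j<i$, which is vacuous for $i=1$. Then (8) reads $u_i=(w_i^\top u_i)\,w_i$. Taking the inner product with $u_i$ gives $(w_i^\top u_i)^2=1$, and therefore $w_i=\pm u_i$. ■
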